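# A Short Proof of the Core Theorem of Maximum Entropy Heterogeneous-Agent Mirror Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Maximum Entropy Heterogeneous-Agent Mirror Learning* (MEHAML) is a template for cooperative multi-agent reinforcement learning. Its core theorem, due to Liu et al., states that every induced algorithm improves monotonically and has only *quantal response equilibria* (QRE) as limit points. However, the existing proof is long, and it depends on random update orders and on continuity of an argmax map. In this paper, we give a self-contained proof of about one page. We place the one-step values of all intermediate policies of an iteration between two consecutive value functions, and pass to the limit. The drift then disappears to first order, and strict concavity of entropy forces the limiting intermediate policies to coincide. The proof gives all four conclusions of the theorem, for every sequence of update orders and every choice among tied maximizers. It also yields the Nash equilibrium guarantee at zero temperature.

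## 1 Introduction

In cooperative multi-agent reinforcement learning (MARL), updates that help separately can hurt when made together. Heterogeneous-agent methods [3, 4] avoid this by letting the agents update one at a time. Liu et al. [1] combine this scheme with an entropy bonus in the MEHAML template, where each agent maximizes a soft action value minus a drift penalty over a neighborhood of its current policy. Their main result, the Core Theorem of MEHAML [1, Theorem 3], guarantees monotonic improvement and convergence to the set of QRE [12] for the whole template. This includes the soft policy iteration behind their actor-critic algorithm.

The proof in [1] studies the map from one joint policy to the next. It argues that this map is continuous, that limit points are fixed by it for every agent order, and that such fixed points are equilibria. The map is a composition of $n$ constrained maximizations, which need not be concave, and much of the proof is spent controlling it.

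In this paper, we prove the theorem without that map. Let $V_k$ be the value function at iteration $k$, let $\pi_{k,m}$ be the joint policy after $m$ agents have moved, and let $T_\pi$ be the soft Bellman operator. The key is the chain

$$V_k=T_{\pi_{k,0}}V_k\le T_{\pi_{k,1}}V_k\le\dots\le T_{\pi_{k,n}}V_k\le V_{k+1}.$$

Its two ends have the same limit. We deduce that, in the limit, each agent's old and new policies both maximize the same *unpenalized* one-step objective. Entropy makes that maximizer unique. Hence nobody moves in the limit, and every agent is best responding to the same joint policy.

## 2 Related Work

Mirror learning was introduced for a single agent by Kuba et al. [2] and extended to heterogeneous agents in [3, 4]. These papers share a four-step fixed-point argument, which [1] adapts to the entropy-regularized objective. We know of no other proof of the MEHAML theorem. Among recent extensions, Xu et al. [5] retain random orders for a fairness objective, while Hu et al. [6] use a fixed reverse order in a model where agents observe earlier actions. Cen et al. [13] obtain rates of convergence to QRE for one particular method in static potential games.

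The ingredients of our proof are classical. Regularized Bellman operators are studied by Geist et al. [7]. Chaining Bellman inequalities over agents is the improvement argument of Bertsekas's agent-by-agent policy iteration [8]. Taking a limit of entire sweeps, and collapsing it by uniqueness, comes from block coordinate descent; see Tseng [9] and especially Razaviyayn et al. [10, Theorem 2(b)], the closest argument to ours. From [1–3] we keep two devices: undoing an update at one state, and perturbing a policy at one state.

The theorem of [10] does not apply to MEHAML. It requires fixed feasible sets, surrogates that globally bound the objective, and unique solutions in all but one of the block subproblems. MEHAML guarantees none of these. Our contribution is to substitute the Bellman chain for the global bound, and to remove the drift and the neighborhood *before* appealing to uniqueness. No result of these papers is used as a black box.

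## 3 Preliminaries

### 3.1 Cooperative Markov Games with Entropy

We consider agents $1,\dots,n$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, a common reward $r$, a transition kernel $P$, a discount $\gamma\in[0,1)$, and an initial distribution $d$. The policy space $\Pi^i$ consists of the stationary policies with $\pi^i(a|s)\ge\eta$ for all $s,a$. Liu et al. take $\eta$ small and positive; we also allow $\eta=0$. The joint policy space $\Pi=\prod_i\Pi^i$ is compact. We write $(q,\pi^{-i})$ for $\pi$ with its $i$-th component replaced by $q$. Inequalities between functions on $\mathcal S$ are pointwise.

For a temperature $\alpha\ge0$ and the Shannon entropy $\mathcal H$, the soft Bellman operator is

$$[T_\pi v](s)=\mathbb E_{\mathbf a\sim\pi(\cdot|s)}\Big[r(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)v(s')\Big]+\alpha\sum_{i=1}^n\mathcal H\big(\pi^i(\cdot|s)\big).$$

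This expression is jointly continuous in $(\pi,v)$. It depends on $\pi^i$ only through $\pi^i(\cdot|s)$, as an affine function plus $\alpha\mathcal H$. It is therefore concave in $\pi^i(\cdot|s)$, and strictly concave when $\alpha>0$.

The operator $T_\pi$ is a monotone $\gamma$-contraction in the maximum norm, and its fixed point is the soft value function $V_\pi$. Iterating $T_\pi$ gives

$$v\le T_\pi v\ \Longrightarrow\ T_\pi v\le V_\pi,\qquad\qquad T_\pi v\le v\ \Longrightarrow\ V_\pi\le v.\tag{1}$$

The soft Q-function is $Q_\pi(s,\mathbf a)=r(s,\mathbf a)+\gamma\sum_{s'}P(s'|s,\mathbf a)V_\pi(s')$. Both $|V_\pi|$ and $|Q_\pi|$ are at most $M=(\|r\|_\infty+\alpha\log|\mathcal A|)/(1-\gamma)$. As in the proofs of [1], the return is $J(\pi)=\mathbb E_{s\sim d}[V_\pi(s)]$.

For $\alpha>0$, a joint policy $\pi$ is a **QRE** if $J(q,\pi^{-i})\le J(\pi)$ for all $i$ and $q\in\Pi^i$. For $\alpha=0$, the same condition defines a Nash equilibrium.

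### 3.2 The MEHAML Template

The template has three components: a sampling distribution $\beta_\pi$ on $\mathcal S$, neighborhoods $\mathcal U^i(\pi)\subseteq\Pi^i$, and drifts $\mathfrak D^i_\pi(q\,|\,s,\nu)$. Here $\nu$ lists the new policies of the agents that precede $i$. The drift is real-valued, depends on $q$ only through $q(\cdot|s)$, and is nonnegative with zero value and zero Gâteaux derivatives at $\pi^i$:

$$\mathfrak D^i_\pi(q\,|\,s,\nu)\ge\mathfrak D^i_\pi(\pi^i\,|\,s,\nu)=0,\qquad \mathfrak D^i_\pi\big((1-t)\pi^i+tq\,\big|\,s,\nu\big)=o(t)\quad(t\downarrow0).\tag{2}$$

Iteration $k$ selects an order $i_{1:n}$ of the agents. Let $\pi_{k,m}$ be the joint policy in which $i_1,\dots,i_m$ use their new policies and the others their old ones. Thus $\pi_{k,0}=\pi_k$ and $\pi_{k,n}=\pi_{k+1}$. Write $V_k=V_{\pi_k}$. For $m=1,\dots,n$, agent $i=i_m$ chooses

$$\pi^i_{k+1}\in\operatorname*{arg\,max}_{q\in\mathcal U^i(\pi_k)}\ \sum_s\beta_{\pi_k}(s)\,G_{k,m}(q,s),\tag{3}$$

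where

$$G_{k,m}(q,s)=\big[T_{(q,\pi_{k,m-1}^{-i})}V_k\big](s)-\mathfrak D^i_{\pi_k}\big(q\,\big|\,s,\pi_{k,m-1}^{i_{1:m-1}}\big).$$

This is Algorithm 1 of [1]. Indeed, the mirror operator there is the expectation of $Q_{\pi_k}$ under $(q,\pi^{-i}_{k,m-1})$, plus $\alpha$ times the entropies of agents $i_m,\dots,i_n$, minus the drift. It differs from $G_{k,m}(q,s)$ only by the entropy terms of $i_1,\dots,i_{m-1}$, which do not involve $q$.

We work under the regularity conditions of [1]. Some of them appear there only inside proofs, so we list each with the place where it is used.

- **(A1) Sampling.** $\beta_\pi$ is continuous in $\pi$ and positive at every state [1, Section 4.3 and proof of Lemma G.2].
- **(A2) Continuity.** The drifts are continuous in $(\pi,q,\nu)$. If $\pi_k\to\pi$ and $q\in\mathcal U^i(\pi)$, there are $q_k\in\mathcal U^i(\pi_k)$ with $q_k\to q$ [1, Appendix G, Step 2, which uses full continuity of $\mathcal U^i$].
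- **(A3) Ball.** $\mathcal U^i(\pi)$ contains every policy in $\Pi^i$ sufficiently close to $\pi^i$ in the usual topology [1, Appendix G, Step 3].
- **(A4) Reset.** If $q\in\mathcal U^i(\pi)$, replacing $q(\cdot|s)$ by $\pi^i(\cdot|s)$ at one state gives a policy in $\mathcal U^i(\pi)$ [1, proof of Lemma G.2].

Section 5 shows that the theorem is false if any one of the four is omitted.

### 3.3 Limitations of the Existing Proof

The proof in [1] first establishes an advantage decomposition, a continuity estimate for $Q_\pi$, and two improvement lemmas. It then averages over random orders and applies Berge's maximum theorem recursively, once per agent. One argument by contradiction shows that limit points are fixed by the update, and a second removes the drift for the agent that moves first.

Besides its length, this route has two costs. It needs every agent to have a chance of moving first. It also treats the argmax as a continuous function, which Berge's theorem guarantees when the maximizer is unique. Since drifts and neighborhoods need not be convex, (3) can have ties.

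## 4 Method

In this section, we derive the theorem from two lemmas, both valid for all $\alpha\ge0$. Section 4.1 treats a single iteration, Section 4.2 takes its limit, and Section 4.3 draws the conclusion. Appendix A contains the complete proofs of all three statements.

### 4.1 One Sweep

**Lemma 4.1 (Bellman Chain).** *For every $k$,*

$$V_k=T_{\pi_{k,0}}V_k\le T_{\pi_{k,1}}V_k\le\dots\le T_{\pi_{k,n}}V_k\le V_{k+1}.\tag{4}$$

The proof is in Appendix A.1. In particular, the bounded sequence $V_k$ increases to a limit, which we call $V$.

### 4.2 Limit Sweeps

**Definition 1.** A *limit sweep* with order $i_{1:n}$ is a limit $(\mu_0,\dots,\mu_n)$ of $(\pi_{k,0},\dots,\pi_{k,n})$ along a subsequence of iterations that all use this order.

Since $\Pi$ is compact and there are finitely many orders, every limit point of $(\pi_k)$ is the first entry of some limit sweep.

**Lemma 4.2 (No Gain in the Limit).** *Every limit sweep satisfies $T_{\mu_m}V=V$ for $0\le m\le n$. Moreover, for $1\le m\le n$,*

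$$T_{(p,\,\mu_{m-1}^{-i_m})}V\le V\qquad\text{for all }p\in\Pi^{i_m}.\tag{5}$$

The proof is in Appendix A.2. Notably, (5) no longer involves the drift, the neighborhood, or the sampling distribution.

### 4.3 The Core Theorem

**Theorem 1 (Core Theorem of MEHAML).** *Let $\alpha>0$ and $\pi_0\in\Pi$. Let $(\pi_k)$ be generated by (3) under (A1)–(A4), with arbitrary orders and arbitrary choices of maximizers. Then:*

1. *$J(\pi_{k+1})\ge J(\pi_k)$ for every $k$;*
2. *$V_{\pi_k}$ converges to the value function of a QRE;*
3. *$J(\pi_k)$ converges to the return of that QRE;*
4. *the $\omega$-limit set of $(\pi_k)$ is nonempty, and each of its points is a QRE.*

*Proof sketch.* Lemma 4.1 gives monotonicity. By Lemma 4.2, the policies of agent $i_m$ in $\mu_{m-1}$ and in $\mu_m$ both attain equality in (5), so strict concavity makes them equal. A limit sweep is therefore constant. Now (5) holds for all agents at one joint policy, and (1) turns it into the equilibrium condition. The full proof is in Appendix A.3.

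Because the orders are arbitrary, the theorem holds for every realization of the random orders in [1]. Taking $\mathfrak D^i=0$ and $\mathcal U^i=\Pi^i$ gives the four properties for heterogeneous-agent soft policy iteration. Like Theorem 3 of [1], our theorem concerns limit points and does not assert that there is only one.

We record two consequences, proved in Appendix B. The first recovers the Boltzmann description of the limit given in [1], with an explicit bound on how small $\eta$ should be.

**Corollary 1 (Boltzmann Form).** *In Theorem 1, suppose that $0\le\eta\le e^{-2M/\alpha}/\max_i|\mathcal A^i|$. Then every limit point $\bar\pi$ satisfies*

$$\bar\pi^i(a^i|s)\ \propto\ \exp\Big(\alpha^{-1}\,\mathbb E_{\mathbf a^{-i}\sim\bar\pi^{-i}}\big[Q_{\bar\pi}(s,a^i,\mathbf a^{-i})\big]\Big)\qquad\text{for all } i,s.\tag{6}$$

The second covers the unregularized template, which [1] regards as the special case $\alpha=0$.

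**Corollary 2 (Zero Temperature).** *Let $\alpha=0$. Suppose that at each iteration, conditionally on the past, each agent moves first with probability at least a constant $c>0$. Then the conclusions of Theorem 1 hold almost surely, with Nash equilibria in place of QRE.*

## 5 Ablation of the Hypotheses

We remove the hypotheses one at a time. The first four examples have one agent, two actions, $r=0$, $\gamma=0$, $\alpha=1$, $\eta\le0.1$, and positive $d$. At each state a policy is a probability $x$, and its value is the binary entropy $h(x)$. The only QRE has $x=1/2$ everywhere. Unless specified otherwise, $\mathfrak D=0$ and $\mathcal U=\Pi$.

**Sampling.** With two states and $\beta=(1,0)$, the policy at the second state may stay at its initial value forever.

**Continuity.** Take one state and $x_0=1/8$. Let $\rho(x)=|x-1/4|/2$ for $x\ne1/4$, and $\rho(1/4)=1$. The neighborhoods $\{y:|y-x|\le\rho(x)\}$ give $x_{k+1}=x_k+\rho(x_k)\to1/4$, which is not a QRE. The same iterates arise from $\mathcal U=\Pi$ and the drift $2\max\{0,|y-x|-\rho(x)\}$, because $h'(y)\le\log7<2$ for $y\ge1/8$.

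**Ball.** With $\mathcal U(\pi)=\{\pi\}$, the policy never moves. This set is a closed ball of the discrete metric, which is why (A3) specifies the topology.

**Reset.** Take two states, $\beta=(1/2,1/2)$, and $d=(0.99,0.01)$. Let $\mathcal U(\pi)$ be the maximum-norm ball of radius $0.01$ about $\pi$, together with the point $(0.4,0.5)$. From $\pi_0=(0.5,0.1)$ the update selects this extra point, since $h(0.4)>h(0.11)$. The return falls from about $0.689$ to about $0.673$.

**Temperature.** At $\alpha=0$ the orders cannot be arbitrary, as a discrete analogue of Powell's example [11] shows. Take one state, $\gamma=\eta=0$, and three agents with actions in $\{0,1\}$. The reward is $1$ at $010$ and $101$, and $0$ elsewhere. With the fixed order $1,2,3$, each move in

$$000\to100\to110\to111\to011\to001\to000$$

is a best response. The iterates $\pi_k$ alternate between $000$ and $111$, and agent 2 has a profitable deviation at both.

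## 6 Conclusion

We have proved the Core Theorem of MEHAML using one chain of Bellman inequalities, one subsequence, and strict concavity of entropy. The argument needs no advantage decomposition, continuity estimate for $Q_\pi$, maximum theorem, or probability. It also shows that, at positive temperature, the guarantees do not depend on randomizing the agent order. A natural next step is to find quantitative conditions on drifts and neighborhoods under which the same chain gives convergence rates.

## Appendix A: Proof of the Core Theorem

### A.1 Proof of Lemma 4.1 (Bellman Chain)

Fix $m$ and $s$, and let $i=i_m$. Reset $\pi^i_{k+1}$ to $\pi^i_k$ at the state $s$. By (A4), the resulting policy is feasible in (3). Only the term of $s$ has changed, and its weight is positive by (A1). Optimality of $\pi^i_{k+1}$ therefore gives the middle inequality in

$$[T_{\pi_{k,m-1}}V_k](s)=G_{k,m}(\pi^i_k,s)\le G_{k,m}(\pi^i_{k+1},s)\le[T_{\pi_{k,m}}V_k](s).$$

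The outer relations follow from (2). Since $V_k=T_{\pi_k}V_k$, this proves all of (4) except its last inequality. In particular $V_k\le T_{\pi_{k+1}}V_k$, so (1) gives $T_{\pi_{k+1}}V_k\le V_{k+1}$. ∎

### A.2 Proof of Lemma 4.2 (No Gain in the Limit)

All limits in $k$ are taken along the subsequence that defines the sweep. Both ends of (4) tend to $V$, so continuity of $T$ gives $T_{\mu_m}V=V$ for every $m$.

Fix $m\ge1$, let $i=i_m$, and abbreviate

$$F(q,s)=\big[T_{(q,\mu_{m-1}^{-i})}V\big](s)-V(s),\qquad D(q,s)=\mathfrak D^i_{\mu_0}\big(q\,\big|\,s,\mu_{m-1}^{i_{1:m-1}}\big).$$

Agent $i$ does not move before step $m$, so $\mu^i_{m-1}=\mu^i_0$. Hence both $F(q,s)$ and $D(q,s)$ vanish whenever $q(\cdot|s)=\mu_0^i(\cdot|s)$.

For $q\in\mathcal U^i(\mu_0)$, use (A2) to choose $q_k\in\mathcal U^i(\pi_k)$ with $q_k\to q$. Optimality in (3), nonnegativity of the drift, and (4) give

$$\sum_s\beta_{\pi_k}(s)G_{k,m}(q_k,s)\le\sum_s\beta_{\pi_k}(s)G_{k,m}(\pi^i_{k+1},s)\le\sum_s\beta_{\pi_k}(s)V_{k+1}(s).$$

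Passing to the limit in the outer expressions, using (A1) and (A2), we obtain

$$\sum_s\beta_{\mu_0}(s)\big(F(q,s)-D(q,s)\big)\le0.\tag{7}$$

Now fix $p\in\Pi^i$ and a state $s$. Let $q^t$ equal $(1-t)\mu^i_0+tp$ at $s$, and $\mu^i_0$ at the other states. For small $t>0$, (A3) allows $q=q^t$ in (7). Only the term of $s$ survives, and its weight is positive. Together with concavity of $F(\cdot,s)$ and (2), this gives

$$t\,F(p,s)\le F(q^t,s)\le D(q^t,s)=o(t).$$

Dividing by $t$ and letting $t\downarrow0$ yields $F(p,s)\le0$, which is (5). ∎

### A.3 Proof of Theorem 1

Lemma 4.1 gives $V_k\le V_{k+1}$. Averaging over $d$ proves Property 1.

Limit points exist because $\Pi$ is compact. Let $\bar\pi$ be any one of them, and take a limit sweep with $\mu_0=\bar\pi$. Fix $m\ge1$ and let $i=i_m$. The joint policies $\mu_{m-1}$ and $\mu_m$ agree outside component $i$. By Lemma 4.2, at each state $s$, both $\mu^i_{m-1}(\cdot|s)$ and $\mu^i_m(\cdot|s)$ maximize

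$$p(\cdot|s)\ \longmapsto\ \big[T_{(p,\mu_{m-1}^{-i})}V\big](s).$$

Since $\alpha>0$, this is a strictly concave function on a convex set, so the two maximizers coincide. Thus $\mu_0=\mu_1=\dots=\mu_n=\bar\pi$, and Lemma 4.2 reads

$$T_{\bar\pi}V=V,\qquad T_{(p,\bar\pi^{-i})}V\le V\quad\text{for all }i\text{ and }p\in\Pi^i.\tag{8}$$

The equality says that $V=V_{\bar\pi}$. The inequality and (1) then give $V_{(p,\bar\pi^{-i})}\le V_{\bar\pi}$. Averaging over $d$ shows that $\bar\pi$ is a QRE, which is Property 4. Finally, $V_k\to V=V_{\bar\pi}$ and hence $J(\pi_k)\to J(\bar\pi)$, which are Properties 2 and 3. ∎

## Appendix B: Proofs of the Corollaries

### B.1 Proof of Corollary 1 (Boltzmann Form)

Fix $i$, and let $b$ be the policy obtained by normalizing the right side of (6). Since $|Q_{\bar\pi}|\le M$, every entry of $b$ is at least $e^{-2M/\alpha}/|\mathcal A^i|\ge\eta$. Thus $b\in\Pi^i$. Using $V=V_{\bar\pi}$ and expanding the divergence, we have

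$$\big[T_{(p,\bar\pi^{-i})}V\big](s)=C(s)-\alpha\,\mathrm{KL}\big(p(\cdot|s)\,\|\,b(\cdot|s)\big),$$

where $C(s)$ does not depend on $p$. By (8), $\bar\pi^i$ maximizes this expression over $\Pi^i$ at every state. Hence $\bar\pi^i=b$. ∎

### B.2 Proof of Corollary 2 (Zero Temperature)

We use Lévy's extension of the Borel–Cantelli lemma [14, Section 12.15]. It states that, for a filtration $(\mathcal F_k)$ and events $E_k\in\mathcal F_{k+1}$, infinitely many $E_k$ occur almost surely on the event $\sum_k\Pr(E_k\mid\mathcal F_k)=\infty$.

Let $\mathcal F_k$ be the history up to the choice of $\pi_k$. For an agent $i$ and a set $B$ in a countable base of the topology of $\Pi$, let $E_k$ be the event that $\pi_k\in B$ and $i$ moves first in iteration $k$. Then $\Pr(E_k\mid\mathcal F_k)\ge c\,\mathbf 1\{\pi_k\in B\}$. So, almost surely and simultaneously for all pairs $(i,B)$, if $B$ is visited infinitely often, then it is visited infinitely often with $i$ moving first.

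On this event, for every limit point $\bar\pi$ and every agent $i$, there is a limit sweep with $\mu_0=\bar\pi$ and $i_1=i$. Lemma 4.2 with $m=0,1$ gives (8) for this agent. Properties 2–4 follow from (8) as in Appendix A.3, and Property 1 follows from Lemma 4.1. ∎
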